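# SHARP CONDITION NUMBERS FOR MODIFIED INCOMPLETE CHOLESKY ON NATURALLY ORDERED GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified incomplete-Cholesky preconditioner with no fill, no diagonal perturbation, and the natural ordering. The matrix is the constant-coefficient Laplacian on a cubic grid of $n=m^d$ points, where $d\ge2$ is fixed and $m\to\infty$. For Neumann boundary conditions we prove that the condition number is $2m^{d-1}-\Theta(m^{d-4/3})$. This sharpens the two-dimensional theorem of Bern, Gilbert, Hendrickson, Nguyen, and Toledo, extends it to all dimensions, and settles the three-dimensional case that they left open. We also find the exact leading constant for Dirichlet conditions, and the exact order for every assignment of Dirichlet or Neumann conditions to the faces. Finally, in three dimensions and in exact arithmetic, conjugate gradients reaches any fixed accuracy in $O(n^{4/15})$ iterations, although the Neumann condition number gives only $O(n^{1/3})$.

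## 1. Introduction

This paper determines the asymptotic condition number of the modified incomplete-Cholesky (MICC) preconditioner on model problems. Throughout, the factorization has no fill and no diagonal perturbation, and it uses the natural ordering of an $m\times\cdots\times m$ grid with $n=m^d$ vertices. We write $\kappa$ for the condition number of the preconditioned system.

Dupont, Kendall, and Rachford [7] and Gustafsson [8] proved $O(m)$ bounds for perturbed factorizations. For unperturbed factorizations, Beauwens [3] bounded $\kappa$ through the strict diagonal dominance of the factor. The recent localized estimates of Hwang, Park, Lee, and Kang [9] are of the same kind. These bounds give $O(m)$ for Dirichlet problems, but they do not apply when all row sums vanish. Beauwens [4] removed the need for strict dominance under an additional ordering hypothesis.

Our starting point is the support-graph analysis of Bern, Gilbert, Hendrickson, Nguyen, and Toledo [5, §6]. They proved $\kappa\le2\sqrt n-2$ in two dimensions, for zero and for nonnegative row sums. In three dimensions they proved $\kappa\le3n^{1/3}-3$ for Dirichlet and certain mixed conditions. For the three-dimensional Neumann problem they announced $O(n^{2/3})$ and left open whether $O(n^{1/3})$ holds. Lee and Min [10] later studied relaxed and perturbed factorizations of Neumann problems. We know of no earlier proof of the true order for the unperturbed three-dimensional Neumann problem, or of the sharp constants given here.

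We develop the tools in §2 and §3, and apply them to Neumann, Dirichlet, and mixed problems in §4, §5, and §6. Section 7 bounds the number of iterations, and §8 lists open questions.

### 1.1. A Summary of the Results

Our main result, Theorem 4.1, is that for the Neumann problem in every fixed dimension $d\ge2$,

$$\kappa=2m^{d-1}-\Theta(m^{d-4/3}).$$

The upper bound holds for all nonnegative row sums. For $d=2$ the formula reads $2\sqrt n-\Theta(n^{1/3})$, so the constant 2 in [5, Theorem 6.1] is exact and the second term is not. For $d=3$ it gives $\kappa\sim2n^{2/3}$, so the $O(n^{1/3})$ bound is false.

For the Dirichlet problem, Theorem 5.1 gives $\kappa\sim dm/\omega$. The constant $\omega$ is defined by a one-dimensional variational problem and lies between $4.14$ and $5.58$. This lowers the Dirichlet bounds of [5] asymptotically by a factor of more than four.

Theorem 6.1 gives the order of $\kappa$ for all $4^d$ ways of making each face Dirichlet or Neumann. In three dimensions, 18 of the 64 cases have order $n^{1/3}$, and the other 46 have order $n^{2/3}$.

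The largest eigenvalues in the bad three-dimensional cases are few. Theorem 7.1 counts them and deduces that $O(n^{4/15}\log(2/\varepsilon))$ iterations in exact arithmetic suffice for accuracy $\varepsilon$. At fixed accuracy, the work bound for this solver drops from $O(n^{4/3})$ to $O(n^{19/15})$.

## 2. Basic Theory of the Factorization

This section fixes the notation and describes the pivots. We assume that $m$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $A[x]=x^*Ax$, and $\|\cdot\|$ is the Euclidean norm.

Let $N=m-1$ and $V=\{0,\dots,N\}^d$. Elimination runs from $(N,\dots,N)$ to $0$, so $u$ precedes $u-e_i$. Let $p_u$ be the number of positive coordinates of $u$, and let $|u|=\sum_iu_i$. The *level* $\ell(u)=dN+1-|u|$ ranges from $1$ to $L=dN+1$. Define the commuting operators

$$T_ix(u)=\begin{cases}x(u)-x(u-e_i),&u_i>0,\\0,&u_i=0,\end{cases}\qquad M=T_1+\cdots+T_d .$$

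The Neumann Laplacian is given by $A_0[x]=\sum_i\|T_ix\|^2$. We consider $A=A_0+\Lambda$, where $\Lambda=\mathrm{diag}(\lambda_u)\ge0$ holds the row sums. We call $\{u_i=N\}$ the $i$th *front face* and $\{u_i=0\}$ the $i$th *back face*. A Dirichlet face adds 1 to $\lambda_u$ at each of its vertices. A Neumann face adds nothing.

Let $Sx(u)=\sum_{i:u_i>0}x(u-e_i)$. The grid has no triangles, so the MICC preconditioner is $B=(\Delta-S)^T\Delta^+(\Delta-S)$. Here $\Delta=\mathrm{diag}(\delta_u)$ is chosen so that $A$ and $B$ have equal row sums, and $\Delta^+$ is its pseudoinverse. Write $\delta_u=p_u+s_u$, and put $\eta_u=s_u/\delta_u$ for $u\ne0$. The row-sum condition is

$$s_v=\lambda_v+\sum_{i:v_i<N}\eta_{v+e_i}.\tag{2.1}$$

Hence $s_u\ge0$, $0\le\eta_u<1$, and $\delta_u\le A_{uu}$. The definition of $B$ gives

$$B[x]=s_0|x(0)|^2+\sum_{u\ne0}\frac{|Mx(u)+s_ux(u)|^2}{\delta_u}.\tag{2.2}$$

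For $\Lambda=0$ this is $B_0[x]=\sum_{u\ne0}|Mx(u)|^2/p_u$. The matrix $R=A-B$ is the Laplacian of the dropped fill:

$$R[x]=\sum_{u\ne0}\frac1{\delta_u}\sum_{i<j:\ u_i,u_j>0}|x(u-e_i)-x(u-e_j)|^2.\tag{2.3}$$

### 2.1. The Monotonicity Lemma: Comparing Boundary Conditions

Larger row sums make the dropped edges lighter, as observed in [5, §6].

**Lemma 2.1 (Monotonicity Lemma).** *Let $A,B$ and $A',B'$ correspond to $\Lambda\ge\Lambda'\ge0$. Then $B\succeq B'+\Lambda-\Lambda'$. In particular, if $\tau\ge1$ and $A'[x]\le\tau B'[x]$, then $A[x]\le\tau B[x]$.*

*Proof.* Induction in (2.1) gives $s\ge s'$, so $R\preceq R'$ by (2.3). □

Induction on $|u|$ shows that $Mx=0$ only for constant $x$. Since $B_0+\Lambda\preceq B\preceq A$, the matrices $A$ and $B$ have the same null space. Also, $R$ annihilates the unit vector of the first vertex. The smallest finite eigenvalue of $(A,B)$ is therefore 1, and

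$$\kappa=\max_{B[x]\ne0}A[x]/B[x].$$

This is the support $\sigma(A,B)$ of [5]. By Lemma 2.1, it does not increase when $\Lambda$ increases.

### 2.2. The Pivot Lemma: Estimating Diagonal Dominance

Suppose that every face is Dirichlet or Neumann. The *backward walk* from $v$ adds a uniformly random $e_i$ at each step until it leaves $V$. Let $\pi(v)$ be the probability that it leaves through a Dirichlet face. At points just beyond a front face, set $\eta=\pi=1$ if the face is Dirichlet and $\eta=\pi=0$ otherwise. Then (2.1) gives

$$s_v\ge\sum_{i=1}^d\eta_{v+e_i},\qquad\text{with equality if }p_v=d.\tag{2.4}$$

**Lemma 2.2 (Pivot Lemma).** *(a) For $v\ne0$ we have $\eta_v\ge\pi(v)/(\ell(v)+1)$.*

*(b) If $p_v=d$ and $k\ge0$ is an integer, then*
$$\eta_v\le\frac1{k+1}+\Pr(\text{the backward walk from $v$ leaves $V$ within $k$ steps}).$$

*Proof.* Let $\varphi(z)=z/(1+z)$. By (2.4), $\eta_v\ge\varphi\big(\frac1d\sum_i\eta_{v+e_i}\big)$, with equality if $p_v=d$. Both claims hold at the points beyond $V$. Part (a) follows by induction on the level, since $\varphi(\pi(v)/\ell(v))\ge\pi(v)/(\ell(v)+1)$. Part (b) is trivial for $k=0$. It follows by induction on $k$, since $\varphi(1/k+b)\le1/(k+1)+b$ for $b\ge0$. □

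## 3. Tools for Sharp Support Bounds

To bound $A_0[x]$ by $B_0[x]$, we must recover the differences of $x$ from $Mx$. The operator $-M$ generates the *forward walk*, in which each coordinate independently decreases by 1 at rate 1 until it reaches 0. We denote a Poisson process of rate 1 by $\Pi(t)$.

### 3.1. The Extension Lemma: Splitting by Cells of the Cube

For nonempty $K\subseteq\{1,\dots,d\}$, the *cell* $F_K$ consists of the vertices whose positive coordinates are exactly those in $K$. Let $J$ be the complement of $K$, and let $q=|J|$.

We regard a vector $y$ on $F_K$ as a function on $\{0,\dots,N\}^K$ that vanishes when any coordinate is 0. On such vectors put $M_K=\sum_{i\in K}T_i$ and $D[y]=\sum_{i\in K}\|T_iy\|^2$. Then

$$D[y]\le2\,\mathrm{Re}\langle y,M_Ky\rangle,\qquad\|M_K^{-1}\|\le N.\tag{3.1}$$

The first inequality follows by summing $T_i|y|^2=2\,\mathrm{Re}(\bar y\,T_iy)-|T_iy|^2$. For the second, the entries of $M_K^{-1}$ are nonnegative. Its row sums are expected exit times from $F_K$, so they are at most $N$. The reflection $u_i\mapsto N+1-u_i$, for all $i\in K$, transposes $M_K$, so the column sums are also at most $N$.

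Let $y_t=e^{-tM_K}y$. By (3.1), $e^{-tM_K}$ is a contraction, and it commutes with the $T_i$. It also follows from (3.1) that $\frac{d}{dt}\|y_t\|^2\le-D[y_t]$. Hence

$$D[y_t]\le D[y],\qquad\int_0^\infty D[y_t]\,dt\le\|y\|^2.\tag{3.2}$$

We now extend $y$ to $V$. For $w\in\{0,\dots,N\}^J$, let $\tau(w)$ be the time that the coordinates in $J$ need to go from $w$ to 0. With $G_k(t)=\Pr(\Pi(t)\ge k)$, define

$$E_Ky(\cdot,w)=\mathbb E\,y_{\tau(w)}=\int_0^\infty\prod_{j\in J}G_{w_j}(t)\,M_Ky_t\,dt.$$

For $w\ne0$, put $\rho_{w,j}=G'_{w_j}\prod_{l\ne j}G_{w_l}$. Then $\rho_w=\sum_j\rho_{w,j}$ is the density of $\tau(w)$. Since $G_k-G_{k-1}=-G_k'$ for $k\ge1$, we have, for $i\in K$ and $j\in J$,

$$T_iE_Ky(\cdot,w)=\int_0^\infty\rho_w\,T_iy_t\,dt,\qquad T_jE_Ky(\cdot,w)=-\int_0^\infty\rho_{w,j}\,M_Ky_t\,dt.\tag{3.3}$$

Adding these equations shows that $ME_Ky$ vanishes outside $F_K$. On $F_K$ it equals $M_Ky$.

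**Lemma 3.1 (Extension Lemma).** *Let $h=Mx$, let $h_K$ be its restriction to $F_K$, and let $y_K=M_K^{-1}h_K$. Then $x=x(0)+\sum_KE_Ky_K$. With $q=d-|K|$,*

$$A_0[E_Ky_K]\le Cm^{\min(q+1,d-1)}\|h_K\|^2,\tag{3.4}$$

$$A_0[E_Ky_K]\le Cm^{q-1}\|y_K\|^2\qquad\text{if }q\ge1.\tag{3.5}$$

*In particular, $A_0[x]\le Cm^{d-1}\|Mx\|^2$.*

*Proof.* The two sides of the decomposition have the same image under $M$ and agree at 0, so they are equal.

Write $y=y_K$. By (3.3), the Cauchy–Schwarz inequality, and $\|M_Ky_t\|^2\le dD[y_t]$,

$$A_0[E_Ky]\le D[y]+(d+1)\int_0^\infty\sum_{w\ne0}\rho_w(t)D[y_t]\,dt.$$

By (3.2), this is at most $Cm^qD[y]$. We have $D[y]\le2N\|h_K\|^2$ by (3.1), and $D[y]=\|h_K\|^2$ if $|K|=1$. This proves (3.4).

Next, $\sum_kG_k'\le1$ gives $\sum_w\rho_w(t)\le qm^{q-1}$. Together with (3.2) and $D[y]\le4d\|y\|^2$, this proves (3.5). □

### 3.2. The Corner Lemma: The Cost of Concentration

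We shall see that an extremal vector tries to concentrate $Mx$ near the last vertex. The next lemma limits this concentration, and it is the source of the second term in Theorem 4.1. If $u$ has exactly two positive coordinates $i$ and $j$, put

$$g(u)=x(u-e_i)+x(u-e_j)-2x(u-e_i-e_j).$$

Put $g(u)=0$ at all other vertices. From now on, $r=\lceil m^{2/3}\rceil$.

**Lemma 3.2 (Corner Lemma).** *Let $d=2$, let $x$ be real, and let $h=Mx$. Then*

$$Q:=\sum_u\|u\|_\infty h(u)^2+m\sum_{\|u\|_\infty\le m/2}g(u)^2\ \ge\ cm^{2/3}\|h\|^2 .$$

*Proof.* For $1\le j\le N$, the vertices with $|u|\in\{j-1,j\}$ form a zigzag path, indexed by $k=u_1-u_2\in[-j,j]$. For $-j<k\le j$, let $a_j(k)$ be the increment of $x$ from vertex $k-1$ to vertex $k$ of this path. At the ends, $a_j(j)=h(j,0)$ and $a_j(1-j)=-h(0,j)$.

If $|u|=j$, $p_u=2$, $k=u_1-u_2$, and $z=x(u-e_2)-x(u-e_1)$, then

$$a_j(k)=\tfrac{z+h}2,\quad a_j(k+1)=\tfrac{z-h}2,\quad a_{j-1}(k)=\tfrac{z-g}2,\quad a_{j-1}(k+1)=\tfrac{z+g}2.$$

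For a weight $\psi$, let $W_j=\sum_k\psi(k)a_j(k)^2$ and $W_0=0$. It follows that

$$\begin{aligned}W_j-W_{j-1}={}&\psi(j)h(j,0)^2+\psi(1-j)h(0,j)^2\\&+\sum_{|u|=j,\ p_u=2}\Big[\tfrac{\psi(k)+\psi(k+1)}4(h^2-g^2)+\tfrac{\psi(k)-\psi(k+1)}2\,z(h+g)\Big].\end{aligned}\tag{3.6}$$

First take $\psi=1$. Summing (3.6) gives

$$\|a_j\|^2+\tfrac12\sum_{|u|\le j}g^2=\sum_{0<|u|\le j}h^2/p_u\le\|h\|^2.\tag{3.7}$$

In particular $\sum_{|u|=j}z^2\le2\|a_j\|^2\le2\|h\|^2$, and so $\sum_{|u|\le j}|z||h+g|\le C\sqrt m\,\|h\|^2$.

Next let $\psi$ be 0 for $|k|\le r$, 1 for $|k|\ge2r$, and linear in between. Only vertices with $\|u\|_\infty\ge r$ now contribute to (3.6). Therefore

$$W_j\le Q/r+C\sqrt m\,\|h\|^2/r.\tag{3.8}$$

Up to sign, the differences $a_j(k+1)-a_j(k)$ are values of $h$ on $|u|=j$ and of $g$ on $|u|=j+1$. Their squares, summed over $m/4\le j\le m/2-1$, total at most $8Q/m$. Fix a $j$ in this range for which they total at most $CQ/m^2$. Comparing $a_j(k)$ with $a_j(k+4r)$ for $|k|<2r$, and using Cauchy–Schwarz, we get

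$$\|a_j\|^2\le3W_j+Cr^2Q/m^2\le3W_j+CQ/r.$$

Finally, $\sum_{|u|>j}h^2\le8Q/m$ and $\sum_{|u|\le j}g^2\le Q/m$. By (3.7) and (3.8),

$$\|h\|^2\le2\|a_j\|^2+9Q/m\le CQ/r+Cm^{-1/6}\|h\|^2.$$

For large $m$ the last term is absorbed on the left. □

## 4. Analysis of the Neumann Problem

The proof in [5] divides the edges using weights that vary linearly across the grid. We use instead the occupation times of the forward walk, which grow by a factor of up to order $m$ each time the dimension of the cell drops. We combine them with a discrete Bochner identity, of the kind familiar from Bakry–Émery calculus [2].

**Theorem 4.1.** *Let $d\ge2$ and $\Lambda=0$. For all sufficiently large $m$,*

$$2m^{d-1}-Cm^{d-4/3}\le\kappa\le2m^{d-1}-cm^{d-4/3}.$$

*The upper bound holds for every $\Lambda\ge0$.*

*Proof.* By Lemma 2.1 it suffices to treat $\Lambda=0$.

*The weights.* Start one forward walk at every vertex. For $u\ne0$, let $\gamma_u$ be the expected total time that the walks spend at $u$, and set $\gamma=0$ outside $V$. Counting departures and arrivals gives

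$$p_u\gamma_u=1+\sum_i\gamma_{u+e_i}.\tag{4.1}$$

The coordinates move independently, so $\gamma_u=\int_0^\infty\prod_i\nu_t(u_i)\,dt$, where

$$\nu_t(k)=\Pr(\Pi(t)\le N-k)\quad(k\ge1),\qquad\nu_t(0)=\mathbb E\min(m,\Pi(t)+1)\le\min(m,t+1).$$

For $u_i>0$ put $\gamma_u^i=\gamma_u-\gamma_{u+e_i}$. Recall that $\int_0^\infty\Pr(\Pi(t)=k)\,dt=1$ and $\int_0^\infty t\Pr(\Pi(t)=k)\,dt=k+1$. Hence

$$0\le\gamma_u^i\le m^{d-p_u},\qquad\gamma_u\le m^{d-p_u}(m-\|u\|_\infty),\qquad\gamma^i_{ke_i}\le m^{d-2}(m+1-k).\tag{4.2}$$

For $m/8\le t\le m/4$ we have $\nu_t(0)\ge m/16$, and $\nu_t(k)\ge1/2$ when $1\le k\le m/2$. Thus

$$\gamma_u\ge cm^{d-1}\qquad\text{if }p_u=2\text{ and }\|u\|_\infty\le m/2.\tag{4.3}$$

*An identity.* Let $x$ be real, and put $h=Mx$, $y_i=T_ix$, and $\Gamma=\sum_iy_i^2$. Since $\Gamma(0)=0$, equation (4.1) gives $A_0[x]=\sum_{u\ne0}\gamma_uM\Gamma(u)$. We expand this using $T_j(y^2)=2yT_jy-(T_jy)^2$ and $My_i=T_ih$:

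$$A_0[x]=\sum_{u\ne0}\gamma_u\Big(2\sum_iy_iT_ih-\sum_{i,j}(T_jy_i)^2\Big).$$

The expression $2y_iT_ih-(T_iy_i)^2$ vanishes if $u_i=0$. On the $i$th axis $y_i=h$, and the expression equals $T_i(h^2)$. At every other vertex with $u_i>0$ we write it as

$$2T_i(y_ih)+h(u-e_i)^2-\zeta_i^2,\qquad\text{where }\zeta_i(u)=T_iy_i(u)+h(u-e_i).$$

Summing by parts along the grid lines and using (4.1), we obtain

$$\begin{aligned}A_0[x]={}&\sum_i\sum_{k=1}^N(2\gamma^i_{ke_i}-1)h(ke_i)^2+\sum_{p_u\ge2}2h\sum_{i:u_i>0}\gamma_u^iy_i\\&+\sum_{p_u\ge2}\Big[(p_u\gamma_u-1)h^2-\gamma_u\Big(\sum_{i:u_i>0}\zeta_i^2+\sum_{i\ne j}(T_jy_i)^2\Big)\Big].\end{aligned}\tag{4.4}$$

*The upper bound.* Consider the second sum in (4.4) on a cell $F_K$ with $|K|=p\ge2$. Lemma 3.1, applied to the $p$-dimensional grid $\{u:u_j=0\text{ for }j\notin K\}$, gives $\sum_{F_K}\Gamma\le Cm^{p-1}\|h\|^2$. By (4.2), the cell contributes at most

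$$Cm^{d-p+(p-1)/2}\|h\|^2\le Cm^{d-3/2}\|h\|^2.$$

In the third sum, a bracket with $p_u\ge3$ is at most $dm^{d-2}h(u)^2$. Now let $u$ have exactly two positive coordinates $i$ and $j$. Then

$$\zeta_i=\zeta_j=x(u)-x(u-e_i-e_j)=:\zeta,\qquad T_jy_i=T_iy_j=:\xi,$$

and $\zeta+\xi=h$, $\zeta-\xi=g$. Hence $2\zeta^2+2\xi^2=h^2+g^2$, and the bracket is at most $\gamma_u(h^2-g^2)$.

We subtract (4.4) from $2m^{d-1}B_0[x]=2m^{d-1}\sum h^2/p_u$ and use (4.2) and (4.3):

$$\begin{aligned}2m^{d-1}B_0[x]-A_0[x]\ge{}&m^{d-2}\sum_{p_u\le2}\|u\|_\infty h^2+cm^{d-1}\sum_{\|u\|_\infty\le m/2}g^2\\&+\tfrac2dm^{d-1}\sum_{p_u\ge3}h^2-Cm^{d-3/2}\|h\|^2.\end{aligned}$$

Apply Lemma 3.2 in each two-dimensional coordinate plane, noting that a nonzero vertex lies in at most $d-1$ of them. The right side is then at least $(cm^{d-4/3}-Cm^{d-3/2})\|h\|^2$. Since $\|h\|^2\ge B_0[x]$, the upper bound follows.

*The lower bound.* Define $h$ on $\mathbb Z$ by $h(k)=\sin(\pi k/r)$ for $0\le k\le r$ and $h(k)=0$ otherwise. Its translates $h^a=h(\cdot-a)$ satisfy $\|h^a-h^b\|\le C|a-b|\,\|h\|/r$. Take $K=\{1\}$ and $x=E_KM_K^{-1}h$, so that $B_0[x]=\|h\|^2$.

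Call $w=(u_2,\dots,u_d)$ *good* if its largest coordinate $w_j=a$ lies in $[1,N-r]$ and all its other coordinates are at most $a-r$. All but $O(rm^{d-2})$ of the $m^{d-1}$ choices are good.

Fix a good $w$, and let $h_t=e^{-tT_1}h$. This is the restriction of $\mathbb E\,h^{\Pi(t)}$ to $[1,N]$. By (3.3),

$$T_1x(\cdot,w)\ \ge\ -T_jx(\cdot,w)=\int_0^\infty\rho_{w,j}h_t\,dt\ \ge\ 0$$

entrywise. We have $\rho_{w,j}\le G_a'$, and $\int(G_a'-\rho_{w,j})$ is the probability that coordinate $j$ is not the last coordinate of $w$ to reach 0. By Chebyshev's inequality this is at most $Cm/r^2$.

Let $X=\Pi(\tau)$, where $\tau$ is independent of $\Pi$ and has density $G_a'$. Then $X$ has mean $a$ and variance $2a$. The vector $h^a$ is supported in $[1,N]$, so

$$\begin{aligned}\langle-T_jx(\cdot,w),h^a\rangle&\ge\mathbb E\langle h^X,h^a\rangle-Cmr^{-2}\|h\|^2\\&=\|h\|^2-\tfrac12\mathbb E\|h^X-h^a\|^2-Cmr^{-2}\|h\|^2\\&\ge(1-Cm^{-1/3})\|h\|^2.\end{aligned}$$

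Both $T_1x(\cdot,w)$ and $T_jx(\cdot,w)$ therefore have norm at least $(1-Cm^{-1/3})\|h\|$. Summing over good $w$ gives $A_0[x]\ge2m^{d-1}(1-Cm^{-1/3})B_0[x]$. □

The lower bound has a simple interpretation. The preconditioner measures the test vector only along one edge of the cube. The Laplacian measures nearly the same profile twice along each of about $m^{d-1}$ parallel lines.

## 5. Analysis of the Dirichlet Problem

By Lemma 2.1, making all faces Dirichlet gives the smallest $\kappa$ among our boundary conditions. Chan and Elman [6] applied Fourier analysis to a periodic analogue of this problem. We transform only within levels, which lets us keep the variation of the pivots from one level to the next. That variation contributes the second term in

$$\omega=\inf\Big\{\|f'\|_{L^2}+\int_0^1\frac{f(t)^2}t\,dt\ :\ f\in H_0^1(0,1),\ \|f\|_{L^2}=1\Big\}.$$

Wirtinger's inequality gives $\omega\ge\pi+1$. The choice $f=\sqrt2\sin\pi t$ gives $\omega<5.58$.

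**Theorem 5.1.** *Let $d\ge2$, and let all faces be Dirichlet. Then $\kappa=(1+o(1))\,dm/\omega$ as $m\to\infty$.*

*Proof. The upper bound.* Equation (2.1) is equivalent to $\delta_v=A_{vv}-\sum_up_u/\delta_u$, where $u$ ranges over the earlier neighbors of $v$. Since $A_{vv}=2d$, induction on the level gives

$$\delta_v\ge d\,(1+1/\ell(v)).\tag{5.1}$$

Extend $x$ by zero to $\mathbb Z^d$, let $x_j$ be its restriction to level $j$, and put $Px_j(u)=\frac1d\sum_ix(u-e_i)$ for $u$ on level $j-1$. In (2.3) we use (5.1) and enlarge the sum to all pairs of directions and all lattice points of positive level. This gives

$$R[x]\le d\sum_{j=1}^L\Big(1-\frac1j\Big)\big(\|x_j\|^2-\|Px_j\|^2\big),$$

while

$$A[x]=2d\sum_{j=1}^L\big(\|x_j\|^2-\mathrm{Re}\langle x_{j-1},Px_j\rangle\big).$$

Dropping the last coordinate identifies each level with $\mathbb Z^{d-1}$ and makes $P$ a convolution. Apply Parseval's identity and fix a frequency. Let $a\le1$ be the modulus of the symbol of $P$, and let $\phi_j=|\hat x_j|$, scaled so that $\sum\phi_j^2=1$. With $\phi_0=\phi_{L+1}=0$, put

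$$b=\sum_j\phi_j\phi_{j-1},\qquad\alpha=\sqrt{1-b^2},\qquad\beta=\sum_j\phi_j^2/j.$$

This frequency contributes $d(1-\beta)(1-a^2)$ to the bound for $R$. It contributes at least $2d(1-ab)\ge d(1+\alpha)(1-a^2)$ to $A$, because

$$2(1-ab)-(1+\alpha)(1-a^2)=\big(\sqrt{1-\alpha}-a\sqrt{1+\alpha}\big)^2.$$

Let $\omega_L$ be the minimum of $\alpha+\beta$ over nonnegative unit vectors $\phi$. Since $(1-\beta)/(1+\alpha)\le1/(1+\alpha+\beta)$, we have $R\preceq A/(1+\omega_L)$. As in [5, Lemma 3.3], it follows that $\kappa\le1+1/\omega_L$.

We claim that $\liminf L\omega_L\ge\omega$. Take minimizers along a subsequence on which $L\omega_L$ has a finite limit. Then $b\to1$, so

$$\sum_j(\phi_j-\phi_{j-1})^2=2(1-b)=(1+o(1))\alpha^2.$$

Let $f_L$ be piecewise linear, with value $\sqrt{L+1}\,\phi_j$ at $j/(L+1)$. Then $\|f_L'\|_{L^2}=(1+o(1))L\alpha$ is bounded. A further subsequence converges uniformly, and weakly in $H_0^1$, to some $f$ with $\|f\|_{L^2}=1$. Lower semicontinuity and Fatou's lemma give $\lim L(\alpha+\beta)\ge\|f'\|_{L^2}+\int f^2/t\ge\omega$. This proves the claim and the upper bound.

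*The lower bound.* Fix a real $f\in C_c^\infty(0,1)$ with $\|f\|_{L^2}=1$. The error terms below may depend on $f$. Put $\nu=\|f'\|_{L^2}$ and $\theta=\sqrt{\nu/m}$. Let $\chi(u)=\prod_{i\ge2}\chi_0((u_i-u_1)/r)$, where $\chi_0$ is a fixed smooth bump on $(-1,1)$. Writing $t=\ell(u)/L$, we use the test vector

$$x(u)=\Phi(u)e^{\mathrm i\theta(u_1-u_2)},\qquad\Phi(u)=f(t)\chi(u).$$

Its support is at distance of order $m$ from the boundary, and $N-u_i=\ell(u)/d+O(r)$ there. Apply Lemma 2.2(b) with $k=\ell(u)-Cr$ for a sufficiently large integer $C$. By Hoeffding's inequality, the exit probability is at most $de^{-cm^{1/3}}$. Together with (5.1), this gives $s_u=(1+o(1))/(mt)$ uniformly on the support.

For any amplitude $\Phi$ that vanishes near the boundary,

$$e^{-\mathrm i\theta(u_1-u_2)}Mx=(2-2\cos\theta)\Phi+e^{-\mathrm i\theta}T_1\Phi+e^{\mathrm i\theta}T_2\Phi+\sum_{i\ge3}T_i\Phi.\tag{5.2}$$

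Here $\sum_i\partial_i\chi=0$, and both $\theta/r$ and $r^{-2}$ are $o(1/m)$. Taylor's formula therefore gives

$$e^{-\mathrm i\theta(u_1-u_2)}(Mx+s_ux)=m^{-1}(\nu f-f'+f/t)\chi+o(1/m).$$

Also $T_1x=\mathrm i\theta x+o(\theta)$, $T_2x=-\mathrm i\theta x+o(\theta)$, and $T_ix=o(\theta)$ for $i\ge3$.

The function $\chi$ is constant on lines in the direction $(1,\dots,1)$, and all these vectors are supported on $O(\|x\|^2)$ vertices. Taking Riemann sums along the lines, we get $A[x]\sim(2\nu/m)\|x\|^2$. By (2.2) and an integration by parts,

$$B[x]\sim\frac{\|x\|^2}{dm^2}\int_0^1\Big(\nu f-f'+\frac ft\Big)^2dt=\frac{\|x\|^2}{dm^2}\Big(2\nu^2+2\nu\int_0^1\frac{f^2}t\,dt\Big).$$

Thus $\liminf\kappa/(dm)\ge1/(\nu+\int f^2/t)$. The functional defining $\omega$ is continuous on $H_0^1$, in which $C_c^\infty$ is dense. Optimizing over $f$ completes the proof. □

The upper bound did not use the shape of the cube. Suppose that $A$ is defined on any finite subset of $\mathbb Z^d$ lying in $L$ consecutive levels, with entries $-1$ between neighbors and diagonal entries at least $2d$. Then (5.1) still holds, and the formula for $A[x]$ becomes a lower bound. Hence $\kappa\le1+1/\omega_L\le(1+o(1))L/\omega$ for all such domains.

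## 6. Analysis of Mixed Boundary Conditions

Let $\mathcal N_f$ be the set of directions whose front face is Neumann, and let $\mathcal N_b$ be the set of directions whose back face is Neumann. Define

$$q_*=\max_{i\in\mathcal N_f}|\mathcal N_b\setminus\{i\}|,\qquad\text{with }q_*=0\text{ if }\mathcal N_f=\emptyset.$$

A Neumann front face in direction $i$ creates a region, where $u_i$ is the largest coordinate, in which the pivots have almost no excess $s_u$. Each Neumann back face that meets this region can then cost a factor of $m$.

**Theorem 6.1.** *Let $d\ge2$, and let each face be entirely Dirichlet or entirely Neumann. Then*
$$\kappa=\Theta\big(m^{\min(q_*+1,\,d-1)}\big).$$

*Proof. The upper bound.* If $\mathcal N_f=\emptyset$, we use the classical diagonal-dominance argument [3]. Lemma 2.2(a) gives $\eta_u\ge1/(L+1)$. By (2.3),

$$R[x]\le\sum_{u\ne0}\frac{p_u}{\delta_u}\sum_i|T_ix(u)|^2\le\Big(1-\frac1{L+1}\Big)A[x],$$

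so $\kappa\le L+1$.

Now let $\mathcal N_f\ne\emptyset$. Obtain $\tilde x$ from $x$ by setting it to zero on the Dirichlet back faces. Since $B\succeq B_0+\Lambda$,

$$\|x-\tilde x\|^2\le B[x],\qquad\|M\tilde x\|^2\le CB[x],\qquad A[x]\le2A_0[\tilde x]+CB[x].$$

Apply Lemma 3.1 to $\tilde x$. The vector $M\tilde x$ vanishes on the Dirichlet back faces, so only cells with $J\subseteq\mathcal N_b$ contribute. By (3.4), $\kappa\le Cm^{\min(|\mathcal N_b|+1,d-1)}$. This is the required bound unless $\mathcal N_f\subseteq\mathcal N_b$ and $|\mathcal N_b|\le d-2$.

In that remaining case we must prove $\kappa\le Cm^{|\mathcal N_b|}$. Inequality (3.4) handles every cell except the one with $J=\mathcal N_b$. On that cell $y_K$ is the restriction of $x$, and by (3.5) it suffices to prove $\|y_K\|^2\le CmB[x]$.

The front faces in the directions of $K$ are all Dirichlet. If $u\in F_K$ and $j\in J$, then $u+e_j$ has a largest coordinate in $K$. The backward walk is at least as likely to leave in the direction of a largest coordinate as in any other. So $\pi(u+e_j)\ge1/d$, and Lemma 2.2(a) gives $\eta_{u+e_j}\ge c/m$.

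Let $u$ minimize $s_u$, and hence $\eta_u$, over $F_K$. By (2.4), $s_u\ge c/m+p_u\eta_u$. Therefore

$$s_u^2\ge s_u\eta_u=s_u-p_u\eta_u\ge c/m.$$

Thus $s\ge cm^{-1/2}$ throughout $F_K$. Using $\mathrm{Re}\langle y,M_Ky\rangle\ge0$, then (2.2) and $\delta_u\le2d$, we conclude that

$$cm^{-1/2}\|y_K\|\le\|(M_K+s)y_K\|\le\sqrt{2dB[x]}+\|M(x-\tilde x)\|\le C\sqrt{B[x]}.$$

*The lower bound.* Lemma 2.1 and Theorem 5.1 give $\kappa\ge cm$. We may therefore assume that $q=\min(q_*,d-2)\ge1$. After renaming the directions, $1\in\mathcal N_f$, and there is a set $J\subseteq\mathcal N_b$ of size $q$ whose complement $K$ contains 1 and 2.

On $F_K$ let $y(u)=\Phi(u/m)e^{\mathrm i(u_1-u_2)/\sqrt m}$. Here $\Phi$ is a fixed smooth bump, supported where the first coordinate is in $(2/3,1)$ and the others are in $(0,1/3)$. The vector $T_1y$ has the same form, with an amplitude that is $m^{-1/2}$ times a uniformly smooth function of $u/m$. Computing as in (5.2), we get

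$$\|M_Ky\|\le\frac Cm\|y\|,\qquad\|T_1y\|\ge\frac c{\sqrt m}\|y\|,\qquad\|M_KT_1y\|\le\frac Cm\|T_1y\|.$$

Let $x=E_Ky$. Since $e^{-tM_K}$ is a contraction and $\mathbb E\tau(w)\le|w|$,

$$\|T_1x(\cdot,w)-T_1y\|\le|w|\,\|M_KT_1y\|\le\tfrac12\|T_1y\|\qquad\text{for }|w|\le cm.$$

Hence $A[x]\ge cm^{q-1}\|y\|^2$. On the other hand, (2.2) gives

$$B[x]\le2\|M_Ky\|^2+2\sum_us_u|x(u)|^2.$$

We show that the last sum is exponentially small. It then follows that $B[x]\le Cm^{-2}\|y\|^2$, and so $\kappa\ge cm^{q+1}$.

Let $b(u)$ be the probability that the forward walk from $u$ visits the support of $y$. By the definition of $E_K$, we have $|x(u)|^2\le Cb(u)$. By (2.1) and $\eta_u\le s_u/p_u$,

$$s_u\le\sum_v\lambda_v\Pr(\text{the forward walk from $v$ visits }u).$$

The Markov property gives $s_ub(u)\le\sum_v\lambda_vb(v)$.

If $v$ lies on a Dirichlet back face, one of its coordinates in $K$ is zero, and $b(v)=0$. If $v$ lies on a Dirichlet front face, then $v_l=N$ for some $l\ne1$. To reach the support, coordinate $l$ must make more than $N-m/3$ jumps while coordinate 1 makes fewer than $m/3$. At time $m/2$, therefore, either the clock of coordinate $l$ has rung more than $N-m/3$ times, or the clock of coordinate 1 has rung fewer than $m/3$ times. So $b(v)\le Ce^{-cm}$, and $\sum_us_u|x(u)|^2\le Cn^2e^{-cm}$. □

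For $d=3$ the order is $m$ exactly when $\mathcal N_f=\emptyset$, or $\mathcal N_b=\emptyset$, or $\mathcal N_f=\mathcal N_b=\{i\}$ for some $i$. These are $15+3=18$ cases. The problem in [5, Theorem 6.3] has $\mathcal N_b=\emptyset$.

## 7. Analysis of the Iteration Count in Three Dimensions

By Lemma 3.1, eigenvalues much larger than $m$ come only from cells of lower dimension. We count them, and then use the standard treatment of large isolated eigenvalues in conjugate gradients [1].

**Theorem 7.1.** *Let $d=3$ and $\Lambda\ge0$. For $m\le\mu\le m^2$, at most $Cm^2\mu^{-3/4}$ finite eigenvalues of $(A,B)$ exceed $C\mu$. For a consistent system and $0<\varepsilon<1$, preconditioned conjugate gradients in exact arithmetic reduces the $A$-seminorm of the error by a factor $\varepsilon$ in $O(n^{4/15}\log(2/\varepsilon))$ iterations.*

*Proof.* We use the notation of Lemma 3.1. The cell with $|K|=3$ contributes at most $Cm\|h\|^2$ by (3.4).

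Let $|K|\le2$. Extend $h_K$ by zero to $\{1,\dots,2N\}^K$ and solve $M_Kz=h_K$ on this larger cell. The system is triangular, so $z=y_K$ on $F_K$. By (3.1), $\|z\|\le2N\|h_K\|$. Put

$$\tilde z(u)=z(u)\prod_{i\in K}\min(1,\,2-u_i/N).$$

The product rule gives $\|M_K\tilde z\|\le5\|h_K\|$. The vector $\tilde z$ vanishes when a coordinate is $0$ or $2N$, so we may regard it as periodic with period $2N$. On periodic vectors, $M_K$ has the symbol $\sum_{j\in K}(1-e^{-\mathrm i\theta_j})$, where $\theta_j\in(\pi/N)\mathbb Z\cap(-\pi,\pi]$.

Let $\epsilon_K=(m^{q-1}/\mu)^{1/2}$. Require the Fourier coefficients of $\tilde z$ to vanish wherever the symbol has modulus below $\epsilon_K$. These are linear conditions on $h$. Under them $\|y_K\|\le\|\tilde z\|\le5\|h_K\|/\epsilon_K$, so (3.5) gives $A_0[E_Ky_K]\le C\mu\|h_K\|^2$.

We count the conditions. For $|K|=2$, the real part of the symbol forces $\theta_1^2+\theta_2^2\le C\epsilon_K$. The imaginary part then forces $|\theta_1+\theta_2|\le C\epsilon_K$. The number of such frequencies is at most

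$$C(1+m\sqrt{\epsilon_K})(1+m\epsilon_K)\le Cm^2\mu^{-3/4}.$$

For $|K|=1$ it is at most $C(1+m^{3/2}\mu^{-1/2})\le Cm^2\mu^{-3/4}$.

Thus $A_0[x]\le C\mu B_0[x]$ on a subspace that contains the constants and has codimension at most $Cm^2\mu^{-3/4}$. By Lemma 2.1, $A[x]\le C\mu B[x]$ on the same subspace. The Courant–Fischer theorem proves the first claim.

Now take $\mu=m^{8/5}$. At most $Cm^{4/5}$ eigenvalues $\vartheta_j$ exceed $C\mu$. Multiply $\prod_j(1-t/\vartheta_j)$ by the Chebyshev polynomial for $[1,C\mu]$ of degree $O(\sqrt\mu\log(2/\varepsilon))$, normalized to equal 1 at $t=0$. Each linear factor lies in $[0,1]$ on that interval, so the product has modulus at most $\varepsilon$ at every finite eigenvalue. Its degree is $O(m^{4/5}\log(2/\varepsilon))$. The optimality of conjugate gradients proves the second claim. □

## 8. Conclusions

We have determined the order of the condition number of unperturbed, naturally ordered MICC on a cubic grid, for every choice of Dirichlet and Neumann faces. In the best and worst of these cases we have also found the leading constant. The two-dimensional support-graph bound is exact to first order. The gap left by that analysis in three dimensions reflects the true behavior of the preconditioner.

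Several questions remain. We have not determined the coefficient of $m^{d-4/3}$ in Theorem 4.1, and we do not know whether the exponent $4/15$ in Theorem 7.1 is optimal. Our proofs also rely on constant coefficients, so sharp results for variable coefficients will need further ideas.
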